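# Random walk in the semidefinite cone and relaxations of polynomial optimization over the Euclidean ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove unconditional lower bounds for all semidefinite relaxations whose feasible set does not depend on the objective function. For every fixed $d\ge3$ and $\epsilon>0$ there is a $\delta>0$ such that, for large $n$, no such relaxation of size $\exp(n^\delta)$ approximates the maximum of a form of degree $d$ over the unit sphere in $\mathbb R^n$ within the factor $n^{(d-2)/4-\epsilon}$. For the same range of sizes we obtain the factor $n^{1/4-\epsilon}$ for safe approximations of the matrix ellipsoid problem with $n$ matrices of order $n$, and for quadratic optimization over a simplex with upper bounds $n^{-1/2}$ on the variables ($n$ the square of a prime). These results follow from one geometric inequality: a set with a small semidefinite description that contains sufficiently many almost orthogonal unit vectors has a large Gaussian width. The proof uses a random walk of triangular factorizations.

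**Keywords:** Polynomial optimization, semidefinite relaxation, extension complexity, robust optimization, tensor norm, random walk.

## 1 Introduction

**Motivation.** Nesterov [1] studied two groups of problems. For quadratic optimization over the simplex, he used a random walk to show that a grid of $n^{O(k)}$ points gives accuracy $\frac1k$ (see also [2]). He then proved NP-hardness of maximizing a cubic or quartic form over the Euclidean ball, and of the matrix ellipsoid problem. His hard instances come from the simplex, so they leave open whether the second group has good approximations too.

The known guarantees are weak. Up to logarithms, the factor is $n^{d/2-1}$ for forms of degree $d$ [3]. It is $\sqrt{\min\{m,n\}}$ for the matrix ellipsoid problem with $m$ matrices of order $n$ [4]. The hardness results [5, 6] assume the exponential time hypothesis and give factors smaller than any power of $n$. Polynomial gaps are known for one family of semidefinite programs, the sum-of-squares hierarchy [7, 8, 9]. Linear relaxations are treated in [10].

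For *arbitrary* semidefinite programs, the basic method is due to Lee, Raghavendra and Steurer [11]. Lower bounds for additive approximations of the related set of separable states are studied in [12, 13]. The method of [11] places a small hard instance on a few of the variables. It does not transfer directly to the ball, where a feasible point can put all its mass on these variables.

We prove polynomial gaps for all semidefinite relaxations of size up to $\exp(n^\delta)$. The main result (Theorem 2) is as follows.

> Let $K$ be a projection of the solution set of a linear matrix inequality of order $R\ge2$. Suppose that $K$ contains $2^L$ unit vectors whose pairwise scalar products are at most $\mu\le\frac12$ in absolute value, where $L\ge C\log R\,\log^3\frac1\mu$. Then the Gaussian width of $K$ is at least $c/(\sqrt{\mu L}\,\log L)$.

The convex hull of these vectors has width only $O(\sqrt L)$. For cubic forms it follows that a relaxation of polynomial size loses a factor $n^{1/4-o(1)}$, and that a constant factor requires size $\exp(n^{1/5-o(1)})$. The loss occurs for almost all Gaussian forms, and for such forms the exponent $\frac14$ is exact [14]. These are lower bounds for relaxations, not NP-hardness results.

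Several ingredients are borrowed. The signed weights in Section 4 are the *pseudo-calibration* of [15, 8], and small overlaps are the hardness criterion studied in [16]. The weights evolve as in stochastic localization [17]. Their triangular factorization satisfies a stochastic version of the Toda equation [18]. The splitting into a column-bounded and a row-bounded part is suggested by operator space theory [19]. The new step is Theorem 1. It gives approximate positivity of the pseudo-calibrated point without using any structure of the matrix inequality.

**Contents.** Section 2 introduces the random walk, and Section 3 estimates its coefficients. Section 4 proves the inequality for the width. We apply it to the Euclidean ball in Section 5 and to a polytope in Section 6.

**Notation.** We write $\log$ for the logarithm to base two, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For a random variable $\xi$, put $|\xi|_q=(\mathcal E|\xi|^q)^{1/q}$. The letters $c,C$ denote positive constants, which may depend on the degree of the forms.

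A set $K\subseteq\mathbb R^N$ has a *lift of size $R$* if it is a linear image of a set $\{v\in\mathcal V:\ \mathcal L(v)\succeq0\}$. Here $\mathcal V$ is an affine subspace of a space of any finite dimension, and $\mathcal L$ is an affine map into the symmetric $R\times R$ matrices. For a standard Gaussian vector $g\in\mathbb R^N$, put
$$h_K(g)=\sup_{y\in K}\langle g,y\rangle,\qquad w(K)=\big|\max\{h_K(g),0\}\big|_2 .$$
If $K$ contains a unit vector, then $w(K)\ge 1/\sqrt2$.

For a family of matrices $S=(S_1,\dots,S_N)$, the column and row norms are
$$\|S\|_c=\Big\|\sum_i S_i^TS_i\Big\|^{1/2},\qquad \|S\|_r=\Big\|\sum_i S_iS_i^T\Big\|^{1/2}.$$
For all vectors $\psi,\psi_i$ they satisfy
$$\sum_i\|S_i\psi\|^2\le\|S\|_c^2\|\psi\|^2,\qquad \Big\|\sum_iS_i\psi_i\Big\|^2\le\|S\|_r^2\sum_i\|\psi_i\|^2. \tag{1.1}$$
Operations on a family are applied to each of its members.

## 2 Random walk in the semidefinite cone

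Let $Y_1,\dots,Y_N$ be commuting symmetric matrices acting on a Euclidean space $\mathcal H$. Let $X\succ0$ act on the same space, with spectral projectors $\Pi_\alpha$ indexed by its eigenvalues. Define the triangular truncation
$$\mathcal T(S)=\sum_{\alpha>\beta}\Pi_\alpha S\Pi_\beta+\tfrac12\sum_\alpha\Pi_\alpha S\Pi_\alpha .$$
For symmetric $S$ we have $\mathcal T(S)+\mathcal T(S)^T=S$.

Let $W(t)$, $0\le t\le1$, be a standard Brownian motion in $\mathbb R^N$. We work with formal power series in a variable $z$, and denote the coefficient of $z^d$ in $S$ by $S^{(d)}$. The series
$$\Lambda(t)=\exp\Big(z\sum_iW_i(t)Y_i-\tfrac12z^2t\sum_iY_i^2\Big)$$
satisfies $d\Lambda=z\sum_i\Lambda Y_i\,dW_i$. Our random walk is defined by $G(0)=I$ and
$$\begin{aligned}
dG&=\Big(\sum_iC_i\,dW_i-\tfrac12E\,dt\Big)G,\\
Z_i&=z\,G^{-T}\Lambda Y_iG^{-1},\qquad C_i=\mathcal T(Z_i),\qquad E=\sum_iC_i^TC_i .
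\end{aligned}\tag{2.1}$$

The series $Z_i$ have no constant term. Hence $G^{(0)}=I$, the series $G$ is invertible, and (2.1) expresses $G^{(d)}$ through integrals of polynomials in coefficients of lower order. So all coefficients are well defined, and all their moments are bounded on $[0,1]$. No convergence in $z$ is needed.

**Lemma 1** *We have $G^TG=\Lambda$ and $Z_j^{(1)}=Y_j$. Moreover,*
$$dZ_j=\sum_iH_{ij}\,dW_i+\Big(\sum_iC_i^TZ_jC_i-\tfrac12EZ_j-\tfrac12Z_jE\Big)dt, \tag{2.2}$$
*where $H_{ij}$ has the two representations*
$$H_{ij}=C_iZ_j-Z_jC_i=Z_jC_i^T-C_i^TZ_j. \tag{2.3}$$

**Proof:**
The matrices $Z_i$ are symmetric, so $C_i+C_i^T=Z_i$. In Itô's formula for $G^TG$ the drift cancels, and
$$d(G^TG)=\sum_iG^TZ_iG\,dW_i=z\sum_i\Lambda Y_i\,dW_i=d\Lambda .$$
Thus $G^TG=\Lambda$ and $Z_j=zGY_jG^{-1}$. In particular, $Z_j$ commutes with $Z_i=C_i+C_i^T$, which shows that the two expressions in (2.3) agree. Next,
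$$dG^{-1}=G^{-1}\Big(-\sum_iC_i\,dW_i+\big(\tfrac12E+\sum_iC_i^2\big)dt\Big).$$
The product rule for $zGY_jG^{-1}$ now gives
$$dZ_j=\sum_iH_{ij}\,dW_i+\Big(\tfrac12Z_jE-\tfrac12EZ_j-\sum_iH_{ij}C_i\Big)dt .$$
Substituting the second expression for $H_{ij}$ in the drift yields (2.2). □

We need two standard estimates. The first is a non-commutative martingale inequality (compare [20]).

**Lemma 2** *Let $S(t)=\int_0^t\sum_iH_i\,dW_i$, where the $H_i$ are progressively measurable $m_1\times m_2$ matrices with all moments bounded on $[0,1]$. Let $p\ge\ln(m_1+m_2)$ be an even integer and let $2\le q\le p$. Put $v=\max\{\|H\|_c,\|H\|_r\}$. Then for $t\le1$*
$$\big|\,\|S(t)\|\,\big|_q\le e\sqrt p\,\sup_{s\le1}|v(s)|_q .$$

**Proof:**
Replacing $S$ by $\left(\begin{smallmatrix}0&S\\S^T&0\end{smallmatrix}\right)$, we may assume that all matrices are symmetric, of order at most $e^p$, with $\|\sum_i H_i^2\|=v^2$. In an eigenbasis of $S$, the inequality of arithmetic and geometric means gives
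$$\operatorname{tr}(S^lH_iS^{p-2-l}H_i)\le\operatorname{tr}(S^{p-2}H_i^2).$$
By Hölder's inequality, the drift of $\operatorname{tr}S^p$ is therefore at most $\frac12p^2e^2v^2(\operatorname{tr}S^p)^{1-2/p}$.

For $\epsilon>0$ let $\phi(t)=\mathcal E(\epsilon+\operatorname{tr}S^p)^{q/p}$. The power $q/p$ is concave, so Itô's formula and Hölder's inequality give
$$\phi'\le\tfrac12qpe^2\,\phi^{1-2/q}\,|v|_q^2 .$$
Thus $(\phi^{2/q})'\le pe^2|v|_q^2$. Integrate and let $\epsilon\to0$. □

**Lemma 3** *Let $X$ have at most $L$ distinct eigenvalues, where $L\ge4$. For every family $S$, every real $b$ and every $\theta\le\frac12$,*
$$\|X^\theta\,\mathcal T(S)\,X^{b-\theta}\|_c\le2\log L\cdot\|X^{1/2}SX^{b-1/2}\|_c .$$

**Proof:**
Let $\{P_l\}$ and $\{Q_l\}$ be two systems of mutually orthogonal projectors. The map $S\mapsto\sum_l P_lSQ_l$ does not increase $\|\cdot\|_c$, since it is the average of $(\sum\pm P_l)S(\sum\pm Q_l)$ over common random signs. By repeated bisection of the list of eigenvalues, $\mathcal T$ is a sum of at most $\lceil\log L\rceil$ such maps and one half of another. As $\mathcal T$ commutes with multiplication by powers of $X$, this proves the case $\theta=\frac12$.

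Passing to $\theta=\frac12-\gamma$ multiplies each non-zero block $(\alpha,\beta)$ by $\exp(-\gamma|\ln\alpha-\ln\beta|)$. This operation is the average of the unitary conjugations by $X^{\mathrm i\gamma\xi}$, where $\xi$ is a standard Cauchy variable. So it does not increase $\|\cdot\|_c$. □

## 3 Decay of the coefficients

Fix an integer $D\ge1$ and a number $\sigma>0$ with $D\sigma\le\frac12$. Put
$$S[\theta,d]=X^\theta SX^{d\sigma-\theta},\qquad I_d=\big[\tfrac12-(D-d)\sigma,\ \tfrac12\big].$$
Then
$$(SS')[\theta,d+d']=S[\theta,d]\;S'[\theta-d\sigma,d'],\qquad \big(S^T[\theta,d]\big)^T=S[d\sigma-\theta,d]. \tag{3.1}$$

**Theorem 1** *Let $L\ge\max\{D,4\}$ be an integer with $N\le2^L$ and $\dim\mathcal H\le4^L$. Let $0\prec X\preceq I$ have at most $L$ distinct eigenvalues, and assume that*
$$\|Y[\theta,1]\|_c\le\frac1{1000\sqrt L\,\log L}\qquad\text{for all }\theta\in I_1. \tag{3.2}$$
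*Then every linear map $V:\mathbb R^r\to\mathcal H$ with $r\le2^L$ satisfies*
$$\sum_{d=0}^D4^d\,\big|\,\|G^{(d)}(1)V\|_F\,\big|_4\le2\|X^{-1/2}V\|_F. \tag{3.3}$$

**Proof:**
Put $\kappa=6\sqrt L$ and $\tau=2\log L$. We use Lemma 2 with $p=4L$, so that $e\sqrt p\le\kappa$. In both applications below, $m_1+m_2\le2\cdot8^L\le e^p$.

For $1\le d\le D$ define
$$\alpha_d=\sup_{t\le1,\ \theta\in I_d}\big|\,\|Z^{(d)}(t)[\theta,d]\|_c\,\big|_{4D/d}.$$
The exponents $4D/d$ allow us to apply Hölder's inequality to a product of coefficients whose orders add up to $d$. By Lemma 3 and (3.1), for $d\sigma-\frac12\le\theta\le\frac12$ we have
$$\big|\,\|C^{(d)}[\theta,d]\|_c\,\big|_{4D/d}\le\tau\alpha_d,\qquad \big|\,\|(C^{(d)})^T[\theta,d]\|_r\,\big|_{4D/d}\le\tau\alpha_d. \tag{3.4}$$

*Step 1: the coefficients of $Z$.* Let $2\le d\le D$ and $\theta\in I_d$. Stack the matrices $Z_j^{(d)}[\theta,d]$, $j=1,\dots,N$, in one block column. It vanishes at $t=0$, and its differential is given by (2.2). Split each product in this differential by (3.1). A factor of order $l$ then receives a parameter from $I_l\subseteq[l\sigma-\frac12,\frac12]$, so it is controlled by $\alpha_l$ or by (3.4).

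Let $\hat Z$, $Q$ and $P$ denote weighted coefficients of $Z$, $C$ and $C^T$, respectively, arising in one such product. We control the column norms of $\hat Z$ and $Q$, and the row norm of $P$.

To bound the column norm of the integrands in Lemma 2, use the first expression in (2.3). By (1.1), both $\sum_{i,j}\|Q_i\hat Z_j\psi\|^2$ and $\sum_{i,j}\|\hat Z_jQ_i\psi\|^2$ are at most $\|Q\|_c^2\|\hat Z\|_c^2\|\psi\|^2$.

To bound their row norm, use the second expression. By (1.1), both
$$\sum_j\Big\|\sum_i\hat Z_jP_i\psi_i\Big\|^2\qquad\text{and}\qquad\sum_j\Big\|\sum_iP_i\hat Z_j\psi_i\Big\|^2$$
are at most $\|P\|_r^2\|\hat Z\|_c^2\sum_i\|\psi_i\|^2$.

The drift consists of families, indexed by $j$, of the forms
$$\sum_iP_i\hat Z_jQ_i,\qquad \sum_iP_iQ_i\hat Z_j,\qquad \sum_i\hat Z_jP_iQ_i .$$
Again by (1.1), each has column norm at most $\|P\|_r\|\hat Z\|_c\|Q\|_c$. Lemma 2 and Hölder's inequality now give
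$$\alpha_d\le4\kappa\tau\sum_{l_1+l_2=d}\alpha_{l_1}\alpha_{l_2}+2\tau^2\sum_{l_1+l_2+l_3=d}\alpha_{l_1}\alpha_{l_2}\alpha_{l_3},$$
where all indices are positive.

Put $A_d=\kappa\tau\sum_{l=1}^d4^l\alpha_l$. By (3.2), $A_1\le\frac1{20}$. The last inequality implies
$$A_d\le A_1+4A_{d-1}^2+2A_{d-1}^3 .$$
By induction, $A_D\le\frac1{10}$.

*Step 2: the coefficients of $G$.* Put $\gamma_0=\|X^{-D\sigma}V\|_F$ and
$$\gamma_d=\sup_{t\le1}\big|\,\|X^{-(D-d)\sigma}G^{(d)}(t)V\|_F\,\big|_{4D/d},\qquad1\le d\le D .$$
For $\theta=-(D-d)\sigma$ and $1\le l\le d$, we have $\theta\ge l\sigma-\frac12$ and
$$X^\theta C_i^{(l)}G^{(d-l)}V=C_i^{(l)}[\theta,l]\cdot X^{-(D-d+l)\sigma}G^{(d-l)}V .$$
The terms containing $E$ split in the same way, and (3.4) applies to every factor $C$ or $C^T$.

Regard $X^\theta G^{(d)}V$ as one long vector. For vectors, the quantity $v$ of Lemma 2 equals $(\sum_i\|H_i\|^2)^{1/2}$. So (2.1) gives
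$$\gamma_d\le\kappa\tau\sum_{l=1}^d\alpha_l\gamma_{d-l}+\tfrac12\tau^2\sum_{l_1+l_2\le d}\alpha_{l_1}\alpha_{l_2}\gamma_{d-l_1-l_2}.$$
Hence $\Gamma=\sum_{d=0}^D4^d\gamma_d$ satisfies $\Gamma\le\gamma_0+(A_D+\frac12A_D^2)\Gamma$, and $\Gamma\le2\gamma_0$. Since $X\preceq I$, $D\sigma\le\frac12$ and $4D/d\ge4$, this implies (3.3). □

## 4 Width of semidefinite relaxations

We first normalize the matrix inequality so that no single point dominates it. The argument is a version of Forster's scaling [21].

**Lemma 4** *Let $K$ have a lift of size $R$ and contain the points $u_1,\dots,u_M$. Put $\omega=(R+1)/M$. There are a set of indices $\mathcal A$, a probability vector $(\pi_a)_{a\in\mathcal A}$, and matrices $B_a\succeq0$ of some order $r\le R+1$ with the following properties.*

1. *$\sum_a\pi_aB_a=I$, and for all $a$ we have $\pi_aB_a\preceq\omega I$ and $\pi_a\le\omega$.*
2. *If real numbers $q_a$ satisfy $\sum_aq_aB_a\succeq I$, then $\sum_aq_a\ge1$ and $\sum_aq_au_a\big/\sum_aq_a\in K$.*

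**Proof:**
Choose a feasible preimage $v_a$ of $u_a$ and put $\hat B_a=\operatorname{diag}(1,\mathcal L(v_a))$. Consider the non-zero subspaces $U\subseteq\mathbb R^{R+1}$ that contain the ranges of at least $\dim U/\omega$ of these matrices. The whole space is one of them. Take one of least dimension $r$, and let $\mathcal A$ index all matrices with range in it. Put $M'=|\mathcal A|\ge r/\omega$, and view these matrices as $r\times r$ matrices. By minimality, a subspace of dimension $j$, $0<j<r$, contains fewer than $M'j/r$ of their ranges.

We claim that $\varphi(S)=\sum_{a\in\mathcal A}\ln\operatorname{tr}(S\hat B_a)$ attains its minimum over $S\succ0$, $\det S=1$. For any orthonormal basis $e_1,\dots,e_r$ and $1\le j<r$, the sum $\sum_{i\le j}\langle\hat B_ae_i,e_i\rangle$ is positive for more than $M'j/r$ indices $a$. By compactness, there is a $c_0\in(0,1]$ such that, for every basis, the number $n_j$ of indices with this sum at least $c_0$ still exceeds $M'j/r$. Thus $n_j\ge(M'j+1)/r$.

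Let $S$ have eigenvalues $e^{t_1}\ge\dots\ge e^{t_r}$, with $\sum t_j=0$. Using its eigenbasis and summing by parts, we get
$$\varphi(S)\ge M'\ln c_0+M't_r+\sum_{j<r}n_j(t_j-t_{j+1})\ge M'\ln c_0+\frac{t_1-t_r}r .$$
This proves the claim. At a minimizer,
$$\sum_{a\in\mathcal A}\frac{S^{1/2}\hat B_aS^{1/2}}{\operatorname{tr}(S\hat B_a)}=\frac{M'}rI .$$

Take $\pi_a$ proportional to $1/\operatorname{tr}(S\hat B_a)$. Let $B_a$ be $S^{1/2}\hat B_aS^{1/2}$ times a common factor, chosen so that $\sum\pi_aB_a=I$. Then $\pi_a\operatorname{tr}B_a=r/M'\le\omega$. Consequently $\pi_a\hat B_a\preceq\omega\sum_b\pi_b\hat B_b$, and the first diagonal entry of the original matrices gives $\pi_a\le\omega$.

Finally, $\sum q_aB_a\succeq I$ means that $\sum q_a\hat B_a\succeq\sum\pi_a\hat B_a$. Hence $\sum q_a\ge1$, and the affine combination $\sum q_av_a/\sum q_a$ is feasible. □

**Theorem 2** *Let $0<\mu\le\frac12$. Put $D=\lceil\log(R+1)\rceil+2$ and $k=\lceil\log\frac1\mu\rceil$, and let $L\ge2Dk^3$ be an integer. Suppose that $K$ has a lift of size $R$ and contains $2^L$ unit vectors $u_a$ with $|\langle u_a,u_b\rangle|\le\mu$ for $a\ne b$. Then*
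$$w(K)\ge\frac{10^{-5}}{\sqrt{\mu L}\,\log L}. \tag{4.1}$$

**Proof:**
Intersecting $K$ with the span of the $u_a$, we may assume $N\le2^L$. Put
$$\lambda=\frac1{4000\sqrt{\mu L}\,\log L},\qquad J=Dk^2,\qquad\sigma=\frac1{2Dk},\qquad\eta=2^{-J}.$$
We prove that $w(K)\ge\lambda/6$. Since $w(K)\ge1/\sqrt2$, we may assume $\lambda\ge1$. Apply Lemma 4. Our parameters satisfy
$$\omega\le2^{-Dk^3}\le\mu^J,\qquad \eta^{2\sigma}\le\mu,\qquad \mu^{-2D\sigma}\le2,\qquad J+2\le L. \tag{4.2}$$

Let $\mathcal H=\bigoplus_{a\in\mathcal A}\mathbb R^r$. Let $V:\mathbb R^r\to\mathcal H$ have the blocks $(\pi_aB_a)^{1/2}$, so that $V^TV=I$. Let $Y_i$ act on the block $a$ as multiplication by $\lambda$ times the $i$th coordinate of $u_a$.

*Step 1: choice of $X$.* The map $\Phi(S)=\lambda^{-2}\sum_iY_iSY_i$ multiplies the block $(a,b)$ of $S$ by $\langle u_a,u_b\rangle$. It preserves the semidefinite order, and $\Phi(I)=I$.

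The projector $P=VV^T$ has Frobenius norm $\sqrt r$, and its diagonal blocks have norm at most $\omega$. Treating the diagonal and off-diagonal blocks separately, we get
$$\|\Phi^j(P)\|\le\omega+\mu^j\sqrt r\le2\sqrt r\,\mu^j,\qquad0\le j\le J. \tag{4.3}$$
Define
$$X'=\frac1{8\sqrt r}\sum_{j=0}^{J-1}\frac{\Phi^j(P)}{(2\mu)^j}+\frac\eta2I .$$
By (4.3), $\frac\eta2I\preceq X'\preceq I$ and $\Phi(X')\preceq2\mu X'+\frac\eta2I$.

Obtain $X$ by rounding the eigenvalues of $X'$ up to integer powers of two. Then $X'\preceq X\preceq2X'$, $X\preceq I$, and $X$ has at most $J+2\le L$ distinct eigenvalues. From $P\preceq8\sqrt r\,X$ we obtain
$$\|X^{-1/2}V\|_F^2\le8r^{3/2}. \tag{4.4}$$

By (4.2), $X^{1-2\sigma}\succeq\frac{\eta}{2\mu}I$. Therefore
$$\Phi(X)\preceq4\mu X+\eta I\preceq6\mu X^{1-2\sigma}.$$
For $\theta\in I_1$ we have $0<2\theta\le1$, so the function $t^{2\theta}$ is operator concave and operator monotone. The operator Jensen inequality and (4.2) give
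$$\Phi(X^{2\theta})\preceq\Phi(X)^{2\theta}\preceq(6\mu)^{2\theta}X^{2\theta-4\theta\sigma}\preceq12\mu X^{2\theta-2\sigma}.$$
In other words, $\|Y[\theta,1]\|_c^2\le12\lambda^2\mu$. Thus (3.2) holds, and Theorem 1 applies.

*Step 2: a feasible point.* From now on, $t=1$ and $g=W(1)$. Put
$$p_a(g)=\sum_{d=0}^D\frac{\lambda^d}{d!}\operatorname{He}_d(\langle u_a,g\rangle),\qquad \hat G=\sum_{d=0}^DG^{(d)},$$
where $\operatorname{He}_d$ are the monic Hermite polynomials. The matrix $\sum_{d\le D}\Lambda^{(d)}$ acts on the block $a$ as multiplication by $p_a(g)$. Since $G^TG=\Lambda$,
$$\sum_a\pi_ap_a(g)B_a=(\hat GV)^T\hat GV-\sum_{\substack{d,d'\le D\\d+d'>D}}(G^{(d)}V)^TG^{(d')}V\ \succeq\ -\xi I,$$
where
$$\xi=\sum_{\substack{d,d'\le D\\d+d'>D}}\|G^{(d)}V\|_F\,\|G^{(d')}V\|_F .$$
By (3.3), (4.4) and the inequality $4^D\ge16r^2$,
$$|\xi|_2\le4^{-D-1}\cdot4\cdot8r^{3/2}\le\tfrac12 .$$

The numbers $q_a=\pi_a(p_a(g)+\xi+1)$ therefore satisfy $\sum q_aB_a\succeq I$. Put $s=\sum q_a$. By Lemma 4,
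$$s\ge1,\qquad \sum_aq_a\langle g,u_a\rangle\le s\,h_K(g). \tag{4.5}$$

*Step 3: its objective value.* By orthogonality of the Hermite polynomials, $\mathcal E[p_a(g)\langle g,u_a\rangle]=\lambda$. So the left-hand side of the second inequality in (4.5) has expectation at least $\lambda-|\xi|_2\ge\lambda/2$. Also,
$$\mathcal E\Big(\sum_a\pi_ap_a(g)\Big)^2=\sum_{a,b}\pi_a\pi_b\sum_{d=0}^D\frac{(\lambda^2\langle u_a,u_b\rangle)^d}{d!}\le e^{\lambda^2\mu}+e\,\omega\lambda^{2D}\le2,$$
because $\omega\le\mu^D$ and $\lambda^2\mu\le10^{-6}$. Hence $|s|_2\le3$. Taking expectations in (4.5) and applying the Cauchy–Schwarz inequality, we get $\lambda/2\le3w(K)$. □

## 5 Maximization over the Euclidean ball

Let $Q\subset\mathbb R^n$ be compact. A form of degree $d$ can be written as $f(x)=\langle g,x^{\otimes d}\rangle$. Denote its maximum and minimum over $Q$ by $f^*$ and $f_*$.

A *relaxation of size $R$* is a set $K$ of symmetric tensors that has a lift of size $R$ and contains $x^{\otimes d}$ for all $x\in Q$. It gives the upper bound $f_K=h_K(g)\ge f^*$. We say that it has *factor* $\rho\ge1$ if
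$$f_K-f_*\le\rho\,(f^*-f_*)\qquad\text{for all forms $f$ of degree $d$.}$$
We use only the consequence $f_K\le2\rho\max_Q|f|$, so our bounds also cover the usual multiplicative guarantee.

In what follows, $R,n\ge2$ and
$$\ell(R,n)=\log R\cdot\log^4n .$$

**Lemma 5** *Fix $d\ge2$. If a set $K$ with a lift of size $R$ contains $x^{\otimes d}$ for all $x\in\{\pm n^{-1/2}\}^n$, then*
$$w(K)\ge c\,n^{d/4}\,\ell(R,n)^{-(d+2)/4}. \tag{5.1}$$

**Proof:**
With $D$ as in Theorem 2, take $L=2D\lceil d\log n\rceil^3$ and $\mu=(4L/n)^{d/2}$. Then $\mu\ge n^{-d}$ and $L\le C\log R\,\log^3n$. If $\mu>\frac12$, then $L\ge n/8$, and (5.1) follows from $w(K)\ge1/\sqrt2$.

Otherwise $L\le n$. Choose $2^L$ independent uniform points $x_a\in\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, each pair violates $|\langle x_a,x_b\rangle|\le2\sqrt{L/n}$ with probability at most $2e^{-2L}$. So for some choice no pair violates it. Apply Theorem 2 to $u_a=x_a^{\otimes d}$. □

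For $d=2$, the set $\{S\succeq0:\operatorname{tr}S=1\}$ has width $O(\sqrt n)$. So the power of $\mu$ in Theorem 2 cannot be improved.

We compare (5.1) with the true maximum. Put
$$\|g\|_{\rm inj}=\max\{\langle g,x_1\otimes\dots\otimes x_d\rangle:\ \|x_1\|=\dots=\|x_d\|=1\}.$$
Restricting each $x_i$ to a $\frac1{2d}$-net with at most $(5d)^n$ points loses at most a factor two. The largest absolute value among $M$ standard Gaussian variables has second moment $O(\log 2M)$. Hence a standard Gaussian tensor satisfies
$$\big|\,\|g\|_{\rm inj}\big|_2\le C\sqrt n. \tag{5.2}$$

**Theorem 3** *Fix $d\ge3$, and let $Q$ be the unit sphere or the unit ball in $\mathbb R^n$.*

1. *Every relaxation of size $R$ with factor $\rho$ satisfies*
$$\rho\ge c\,n^{(d-2)/4}\,\ell(R,n)^{-(d+2)/4}.$$
*In particular, a constant factor requires $\log R=\Omega\big(n^{(d-2)/(d+2)}/\log^4n\big)$.*

2. *Let $\epsilon>0$ and $0<\delta<\min\{4\epsilon,d\}/(d+2)$. For any sequence of relaxations of size at most $\exp(n^\delta)$, a Gaussian form satisfies $f_K\ge n^{d/4-\epsilon}$ and $f^*=O(\sqrt n)$ with probability tending to one.*

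**Proof:**
By (5.2), $w(K)\le C\rho\sqrt n$. Together with (5.1), this proves the first statement.

For the second, let $K'$ be the intersection of $K$ with the unit Euclidean ball in the space of tensors. It has a lift of size $R+n^d+1$. By Lemma 5, $w(K')$ tends to infinity, and so does $w(K')/n^{d/4-\epsilon}$.

The function $h_{K'}$ is $1$-Lipschitz and has non-negative mean. By the Gaussian Poincaré inequality its variance is at most one, so its mean is at least $w(K')-1$. Chebyshev's inequality and $h_K\ge h_{K'}$ give the bound on $f_K$. The bound on $f^*$ follows from (5.2), since $\|\cdot\|_{\rm inj}$ is also $1$-Lipschitz. □

For Gaussian cubic forms, a relaxation of polynomial size gives $f_K=O(n^{3/4}\log^{1/4}n)$ with high probability [14]. For even $d$, the eigenvalue bound for the square unfolding of $g$ gives $O(n^{d/4})$. In these cases the exponent in the second statement is exact.

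We turn to the matrix ellipsoid problem, which is problem (5.4) of [1]. Let
$$\mathcal U=\Big\{(A_1,\dots,A_m):\ I+\sum_{i=1}^my_iA_i\succeq0\ \text{ whenever }\|y\|\le1\Big\},$$
where the $A_i$ are symmetric matrices of order $n$. The problem asks for the largest multiple of a given tuple that belongs to $\mathcal U$. A *safe approximation with factor $\rho$* is a set $\mathcal S$ with $\rho^{-1}\mathcal U\subseteq\mathcal S\subseteq\mathcal U$.

**Theorem 4** *Let $\nu=\min\{m,n\}\ge2$. If a safe approximation with factor $\rho$ has a lift of size $R$, then*
$$\rho\ge c\,\nu^{1/4}\,\ell(R,\nu)^{-5/4}.$$

**Proof:**
Intersecting with a coordinate subspace, we may assume $m=n=\nu$. Then $\mathcal U$ is the unit ball of $\|\cdot\|_{\rm inj}$ in the space of tensors that are symmetric in their last two indices. Let $K$ be the polar of $\mathcal S$ in this space. It contains $x^{\otimes3}$ for all unit $x$, and $h_K(g)\le\rho\|g\|_{\rm inj}$.

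The set $K$ has a lift of size $R+1$. To see this, write $\mathcal S=\{Tv:\ v\in\mathcal V,\ \mathcal L(v)\succeq0\}$. Replace $\mathcal V$ by the affine hull of the feasible set, and restrict $\mathcal L$ to the range of a feasible matrix of maximal rank. The inequality is then strictly feasible. By conic duality, $u\in K$ if and only if there are $t\ge0$ and $B\succeq0$ with
$$1-\langle u,Tv\rangle=t+\operatorname{tr}(B\mathcal L(v))\qquad\text{for all }v\in\mathcal V .$$
These are linear equations in $(u,t,B)$. It remains to compare (5.1) with (5.2) for $d=3$. □

## 6 Quadratic optimization over a polytope

For the standard simplex, Theorem 2 of [1] yields linear relaxations of size $n^{O(k)}$ with factor $\frac k{k-1}$. Adding upper bounds on the variables rules out such a scheme, even with semidefinite constraints.

**Theorem 5** *Let $n=p^2$ with $p$ prime, and let*
$$Q=\Big\{x\in\mathbb R^n:\ \sum_ix_i=1,\ \ 0\le x_i\le\tfrac1p\Big\}.$$
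*Every relaxation of size $R$ for quadratic forms over $Q$ has factor*
$$\rho\ge c\,n^{1/4}\,\ell(R,n)^{-3/2}.$$

**Proof:**
The vertices of $Q$ are the vectors $\frac1p\mathbf 1_S$ with $|S|=p$. With $D$ as in Theorem 2, take $L=2D\lceil\log n\rceil^3$ and $\mu=(L/p)^2$. If $\mu>\frac12$, the claim follows from $\rho\ge1$.

Otherwise $L<p$. Identify the coordinates with $\mathbb F_p^2$, and choose $2^L$ graphs $S$ of distinct polynomials of degree less than $L$. Two such graphs have fewer than $L$ common points. So the matrices $u_S=\frac1p\mathbf 1_S\mathbf 1_S^T$ are unit vectors with pairwise scalar products in $[0,\mu]$. They belong to $pK$, and Theorem 2 gives
$$w(pK)\ge\frac{c\,p}{L^{3/2}\log n}.$$

On the other hand, by bilinearity,
$$\max_{x\in Q}\,p\,|\langle g,xx^T\rangle|\le\max_{|S|=|S'|=p}\big|\langle g,\tfrac1p\mathbf 1_S\mathbf 1_{S'}^T\rangle\big| .$$
The right-hand side involves at most $n^{2p}$ standard Gaussian variables. Hence $w(pK)\le C\rho\sqrt{p\log n}$, and the result follows. □

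Two gaps remain. For worst-case forms on the sphere, the best exponent of the factor at polynomial size lies between our $\frac{d-2}4$ and the known $\frac{d-2}2$. Also, we do not claim that the powers of $\log R$ in Theorems 3–5 are optimal.
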